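\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Samp}{\mathsf{Sample}}
\newcommand{\Audit}{\mathsf{Audit}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Tight Bounds for Pipelined Gradient Coding\\ with Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding protects distributed training against $s$ faulty workers by multiplying the computation of every worker by $s+1$ for stragglers, or by $2s+1$ for Byzantine workers. Pipelined gradient coding instead allows each of the $n$ workers one partition gradient per step. In this paper, we determine up to constant factors how many such steps training needs when an omniscient adversary corrupts a new set of $s$ workers in every step, with no similarity assumed between partitions. For strongly convex losses, the optimal slowdown relative to fault-free accelerated training is $\Theta(1+s^{3/2}/\sqrt n)$ for deterministic schemes and $\Theta(1+s/\sqrt n)$ for randomized schemes. For nonconvex losses it is $\Theta(1+s^2/n)$ and $\Theta(1+s^{3/2}/n)$, respectively. Thus up to order $n^{2/3}$ Byzantine workers, and no more, can be tolerated in nonconvex training at a constant slowdown and with no error floor. Our schemes use cyclic repetition with the minimum storage, and our lower bounds hold for every placement, encoding, and adaptive schedule. The same four bounds are tight for stragglers whose work is lost, when the schedule uses no feedback.
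\end{abstract}

\section{Introduction}

A large model is usually trained by splitting its dataset into partitions, computing the gradient of each partition on a \emph{worker}, and combining the results on a \emph{master}. Some of these results may never arrive, because their workers are \emph{stragglers}. Others may arrive with wrong values, because their workers are faulty or compromised. Such workers are called \emph{Byzantine}.

Gradient coding (GC)~\cite{tandon} recovers the exact gradient despite any $s$ stragglers by evaluating each partition on $s+1$ workers. DRACO~\cite{draco} does the same for $s$ Byzantine workers with $2s+1$ copies. Both protect each iteration separately, so the faulty workers may change freely over time. Both also multiply the computation by $\Theta(s)$, which is unavoidable if every gradient has to be exact.

Training, however, only needs an accurate final model. Su and Li~\cite{suli} used this freedom in pipelined gradient coding (PGC). Workers keep the storage of GC but evaluate a single partition per step, and stale gradients stand in for the others. A step then costs as much as an uncoded one, and the whole price of fault tolerance moves into the \emph{number} of steps. Their analysis covers stragglers, and it assumes that each partition gives an unbiased estimate of the full gradient and that the error from staleness is small. It leaves a basic question open: \emph{with one evaluation per worker and step, how much of the factor $s$ is really necessary?}

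In this paper, we answer this question for Byzantine workers and arbitrary smooth partition losses. We call the factor by which faults multiply the optimal number of steps the \emph{slowdown}. Table~\ref{tab:main} gives it in four settings, each with matching upper and lower bounds. The slowdown stays constant until $s$ reaches $n^{1/3}$, $n^{1/2}$, or $n^{2/3}$, depending on the setting, and grows polynomially afterwards. For example, at $s=n^{2/3}$ the factor $2s+1$ of DRACO can be reduced to a constant in nonconvex training, while every deterministic scheme still loses a factor of order $n^{1/3}$. The same table holds for stragglers whose work is lost, if the schedule is fixed in advance as in PGC. In that sense, a wrong gradient costs no more than a missing one.

\begin{table}[t]
\centering
\caption{The optimal slowdown $\rho$, up to constant factors.}
\label{tab:main}
\renewcommand{\arraystretch}{1.35}
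\begin{tabular}{lcc}
\hline
 & Strongly convex & Nonconvex\\
\hline
DRACO~\cite{draco} & $2s+1$ & $2s+1$\\
Optimal deterministic & $1+s^{3/2}/\sqrt n$ & $1+s^2/n$\\
Optimal randomized & $1+s/\sqrt n$ & $1+s^{3/2}/n$\\
\hline
\end{tabular}
\end{table}

Our schemes start from a stale gradient certified by voting, and update it with gradient differences that are cheap to obtain. Our lower bounds rest on two hiding lemmas. They show that, however the master distributes its workers, the adversary can conceal $\Theta(s)$ partitions for $\Theta(s)$ steps.

\section{Related Work}

Sequential GC~\cite{krishnan} also codes across time, but for several jobs whose exact gradients may be delivered late. Within a single training process, late gradients are costly: a uniform delay can slow a first-order method in proportion to the delay~\cite{arjevani}. Pipelining therefore does not save time by itself.

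For Byzantine workers, interaction and some gradient computation at the master reduce the replication from $2s+1$ to $s+1$~\cite{hofmeister,wullner}, which is still linear in $s$. DETOX~\cite{detox} uses less replication and gives up exact recovery. Random checks remove most of the redundancy when the Byzantine set is \emph{fixed}, since a worker that is caught can be excluded~\cite{gupta,gorbunov}. Exclusion is useless against an adversary that moves~\cite{ostrovsky}. Switching identities are studied in~\cite{dorfman}, without replication and with guarantees that depend on the number of switches. Robust aggregation without replication has an error floor on heterogeneous data~\cite{karimireddy}. Its acceleration through inexact gradient oracles is studied in~\cite{jambulapati,gaucher}. To our knowledge, the optimal computation for convergence without an error floor against a freely moving adversary was not known in any setting of Table~\ref{tab:main}.

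We use several known tools. Gradient differences were clipped for Byzantine robustness in~\cite{malinovsky}. Our nonconvex schemes use the recursion of SARAH and SPIDER~\cite{sarah,spider}, and our audit is the difference estimator of survey sampling~\cite{sarndal}. Our deterministic convex scheme combines accelerated proximal steps~\cite{monteiro,sliding} with recursive regularization~\cite{allenzhu,lan}. Our randomized convex scheme is loopless Katyusha~\cite{katyusha,loopless} on a voted sample, so in that setting the contribution is the lower bound. Our hard instances are randomly rotated chains in the manner of~\cite{woodworth,carmon}. Giving the links of a chain to random components is a known device (see, e.g.,~\cite{zhou}), and splitting a link into many weakly informative shares follows the dense weak hiding of Peng, Tang, and Jia~\cite{peng}. These works limit the number of queries. Here every partition can be queried in every step, and the difficulty must come from the adversary.

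\section{Preliminary and Motivation}
\label{sec:model}

There are $n$ workers $W_0,\dots,W_{n-1}$ and $n$ partitions $D_0,\dots,D_{n-1}$. Partition $D_i$ has a loss $f_i:\R^p\to\R$ with an $L$-Lipschitz gradient, and $F=\frac1n\sum_i f_i$. The master holds no data. We consider two problems, each with a quantity $N$ that gives the order of its fault-free complexity.
\begin{itemize}
\item \emph{Nonconvex.} Given $F(0)-\inf F\le\Delta$, find $x$ with $\|\nabla F(x)\|\le\epsilon$. Here $N=L\Delta/\epsilon^2$, and we assume $N\ge2$.
\item \emph{Strongly convex.} Each $f_i$ is convex, and $F$ is $\lambda$-strongly convex with minimizer $x^*$. Find $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$. Here $\kappa=L/\lambda$ and $N=\sqrt\kappa\ln(1/\epsilon)$. We work in the ill-conditioned regime $\kappa\ge n$, with $\epsilon\le\min\{1/\kappa,e^{-16}\}$.
\end{itemize}

In each \emph{step}, the master sends each worker at most one \emph{request} $(i,x)$, where $D_i$ is stored on that worker. The worker evaluates $f_i(x)$ and $\nabla f_i(x)$, and the master sees the result. An adversary spoils at most $s$ evaluations per step, where $1\le s<n/2$. It knows the losses, the past, and the current requests, but not the future random choices of the master. We study two fault models.
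\begin{itemize}
\item \emph{Model B (Byzantine).} A spoiled evaluation is replaced by an arbitrary value. Partitions and points may both be chosen adaptively.
\item \emph{Model S (stragglers).} A spoiled evaluation is lost. Points may be chosen adaptively, but the schedule of partitions is \emph{preset}: it may be random, and it does not depend on any reply.
\end{itemize}

The master can itself compute any coded message that a worker could form from its current and stale results. Hence these models include every encoding. In both, a fault affects the evaluation itself. If a straggler may finish its work and report it later, as assumed in the analysis of cyclic repetition in~\cite{suli}, our upper bounds still hold, but we do not claim the matching lower bounds.

The \emph{step complexity} is the least number of steps in which some scheme solves the problem for every dimension, instance, and adversary. A randomized scheme must succeed with probability at least $2/3$. All hidden constants are universal, and we do not optimize them.

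\begin{theorem}
\label{thm:main}
In both Model B and Model S, the step complexity is $\Theta(\rho N)$ for the strongly convex problem and $\Theta(s+\rho N)$ for the nonconvex problem, where $\rho$ is the deterministic or randomized entry of Table~\ref{tab:main}.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:det},~\ref{thm:rand}, and~\ref{thm:lower}. The four entries have a common interpretation. In each, $(\rho-1)N$ is the leading cost of minimizing, on a \emph{single} machine, an average of $s$ losses with smoothness $sL/n$.

To see the difficulty, consider cyclic repetition (CR), where $W_j$ stores $D_j,\dots,D_{j+c-1}$, with indices modulo $n$. In PGC, the $c$ holders of a partition evaluate it in turn. An adversary that moves can corrupt each holder when its turn comes. It thereby controls $s$ partitions forever, regardless of $c$. To outvote it, the copies must be evaluated in the same step, and then only $n/c$ partitions fit into a step. A good scheme must decide how few gradients to verify and how far to trust the rest.

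\section{Deterministic Pipelined Coding}

\subsection{Coding Scheme}

We use CR with $c=2s+1$ in Model B and $c=s+1$ in Model S. With fewer copies, the adversary could permanently silence a partition or force a tie on it. Divide the cycle of partitions into $b=\lfloor n/c\rfloor$ arcs $B_1,\dots,B_b$ with $c\le|B_k|<2c$. We use three operations.
\begin{itemize}
\item $\Vote$ takes a point $x$ and one partition from each arc. Each of these partitions is evaluated at $x$ by all its holders in a common step. The master keeps the majority value in Model B, and any received value in Model S.
\item $\Full(x)$ repeats $\Vote$ until every partition is covered, and returns the average gradient.
\item $\Diff(x,y)$ has $W_i$ evaluate $D_i$ at $x$ and then at $y$. Let $h_i$ be the difference of the two reported gradients, reset to $0$ if one is missing or if $\|h_i\|>L\|x-y\|$. The output is $\frac1n\sum_i h_i$.
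\end{itemize}

For nonconvex losses, we start at $x_0=0$ and iterate $x_{t+1}=x_t-\eta g_t$, where
\begin{equation}
g_t=\begin{cases}\Full(x_t), & c\mid t,\\ g_{t-1}+\Diff(x_t,x_{t-1}), & \text{otherwise.}\end{cases}
\label{eq:rec}
\end{equation}
For strongly convex losses, unverified gradients must be kept out of the long-term momentum. We use them only to locate an approximate proximal point. The gradient at that point is then certified by $\Full$ and drives an accelerated outer loop.

\subsection{Convergence Analysis}

The analysis uses two lemmas. Put $\delta=4sL/n$.

\begin{lemma}
\label{lem:ops}
$\Vote$ returns exact gradients in $3$ steps, and $\Full(x)$ returns $\nabla F(x)$ in at most $6c$ steps. $\Diff$ takes $2$ steps, and
\[
\|\Diff(x,y)-\nabla F(x)+\nabla F(y)\|\le\delta\|x-y\|.
\]
\end{lemma}

By Lemma~\ref{lem:ops}, the damage that the adversary can do is proportional to the distance traveled. It vanishes as training converges, so there is no error floor.

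\begin{lemma}
\label{lem:prox}
Let $F$ be convex and $\Lambda=3\cdot10^4\,\delta$. Given $y$, a deterministic procedure with a preset schedule of $O(s+\sqrt{n/s})$ steps returns a point $x$ and the exact gradient $\nabla F(x)$ such that
\begin{equation}
\|\nabla F(x)+\Lambda(x-y)\|\le\Lambda\|x-y\|.
\label{eq:prox}
\end{equation}
\end{lemma}

The procedure calls $\Full$ only twice. In between, it solves a sequence of increasingly regularized problems. It moves the reference point of $\Diff$ after each one, so the errors form a geometric series and no logarithmic factor is lost.

\begin{theorem}
\label{thm:det}
In both models, deterministic schemes with preset schedules solve the nonconvex problem in $O(s+(1+s^2/n)N)$ steps and the strongly convex problem in $O((1+s^{3/2}/\sqrt n)N)$ steps.
\end{theorem}

Appendices~\ref{app:ops},~\ref{app:prox}, and~\ref{app:det} prove these three statements.

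\section{Randomized Pipelined Coding}

\subsection{Motivation}

In~\eqref{eq:rec}, the adversary can align the errors of $c$ consecutive differences, so that they add up linearly. Voting on a random sample of partitions would remove this bias. However, the sample has only $n/c$ members, and its variance leads to the slowdown $1+s/\sqrt n$. For nonconvex losses we can do better, by using the sample to estimate only the \emph{error} of $\Diff$, which is supported on at most $2s$ partitions.

\subsection{Coding Scheme}

Write $d_i=\nabla f_i(x)-\nabla f_i(y)$. Draw $i_k$ uniformly from $B_k$, independently for each $k$, and obtain all $d_{i_k}$ by two votes. Define
\begin{align*}
\Samp(x,y)&=\textstyle\sum_k\frac{|B_k|}{n}\,d_{i_k},\\
\Audit(x,y)&=\Diff(x,y)+\textstyle\sum_k\frac{|B_k|}{n}\,(d_{i_k}-h_{i_k}).
\end{align*}
In $\Audit$, the indices are drawn after $\Diff$ has finished. The two operations take $6$ and $8$ steps, respectively.

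For nonconvex losses, we run~\eqref{eq:rec} with $\Audit$ in place of $\Diff$. For strongly convex losses, we set $\alpha=1/(3(1+c/\sqrt n)\sqrt\kappa)$, start at $x=z=w=0$, and repeat
\begin{equation}
\begin{aligned}
y&=\alpha z+\tfrac1{2c}w+(1-\alpha-\tfrac1{2c})x,\\
g&=\nabla F(w)+\Samp(y,w),\\
z^+&=\argmin_v\ \ip gv+\tfrac\lambda2\|v-y\|^2+\tfrac\lambda{2\alpha}\|v-z\|^2,\\
x^+&=y+\alpha(z^+-z).
\end{aligned}
\label{eq:kat}
\end{equation}
We set $w^+=x$ with probability $1/c$, and $w^+=w$ otherwise. The stale gradient $\nabla F(w)$ is computed by $\Full$ at the start and whenever $w$ is reset.

\subsection{Convergence Analysis}

Let $\mathcal B(w,y)=F(w)-F(y)-\ip{\nabla F(y)}{w-y}$. By the variance of a random vector $X$ we mean $\E\|X-\E X\|^2$.

\begin{lemma}
\label{lem:audit}
Given the past, $\Audit(x,y)$ and $\Samp(x,y)$ both have mean $\nabla F(x)-\nabla F(y)$, against every adversary. The variance of $\Audit(x,y)$ is at most $16csL^2\|x-y\|^2/n^2$. If all $f_i$ are convex, the variance of $\Samp(y,w)$ is at most $4cL\,\mathcal B(w,y)/n$.
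\end{lemma}

The error of $\Audit$ has the same order as that of $\Diff$, but it has mean zero. A sum of $c$ such errors therefore grows like $\sqrt c$.

\begin{theorem}
\label{thm:rand}
In both models, randomized schemes with preset schedules solve the nonconvex problem in $O(s+(1+s^{3/2}/n)N)$ steps and the strongly convex problem in $O((1+s/\sqrt n)N)$ steps.
\end{theorem}

The proofs are in Appendices~\ref{app:audit} and~\ref{app:rand}.

\section{Lower Bounds}

\subsection{Hiding Partitions}

We now let every worker store every partition. Let $w_t(i)$ be the number of workers assigned to $D_i$ in step $t$, so that $\sum_i w_t(i)\le n$. Let $P$ be any set of at least $n/3$ partitions.

\begin{lemma}
\label{lem:lp}
For any assignments in $\tau$ steps, there is $U\subseteq P$ with $|U|\ge s/3-\tau$ such that $\sum_{i\in U}w_t(i)\le s$ in each of these steps.
\end{lemma}

Thus all replies about $U$ during these steps could have been false. The set $U$ is chosen in hindsight, which is only allowed against a deterministic scheme. Against a randomized scheme, $U$ must be fixed first, and the master may happen to concentrate its workers on it. The adversary then uses the following \emph{disclosure rule} in each step. While more than $s$ workers are assigned to undisclosed members of $U$, pick one of these workers uniformly at random and disclose its partition.

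\begin{lemma}
\label{lem:disclose}
Let $U$ be a uniformly random subset of $P$ of size $u$. Suppose that the assignment in each step is determined by the identities and times of the disclosures in earlier steps. Then the probability of at least $m$ disclosures in $\tau$ steps is at most
\[
\binom{\tau+m-1}{m}\left(\frac{3u}{s}\right)^m.
\]
\end{lemma}

When $u$ is a small multiple of $s$, even an adaptive master therefore uncovers only $O(1)$ members of $U$ per step on average.

\subsection{Step Complexity}

Our hard objectives are chains whose links must be discovered in order. Each link is held by its own set of partitions, which the adversary hides for $\Theta(s)$ steps. A link held by more partitions has more weight in $F$, which permits a longer chain.

\begin{theorem}
\label{thm:lower}
In both models, every scheme needs $\Omega(\rho N)$ steps for the strongly convex problem and $\Omega(s+\rho N)$ steps for the nonconvex problem, where $\rho$ is the corresponding entry of Table~\ref{tab:main}.
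\end{theorem}

The proof also applies to the fractional repetition (FR) schedule of~\cite{suli}, in which the $c$ workers of each group evaluate a common partition in each step.

\begin{corollary}
\label{cor:fr}
For sufficiently large $N$, every scheme that follows the FR schedule needs $\Omega(cN)$ steps for either problem, even if no evaluation is spoiled.
\end{corollary}

In the worst case over heterogeneous partitions, that schedule thus gains at most a constant factor over GC, whatever the decoder. This does not conflict with~\cite{suli}, whose assumptions exclude such partitions. The proofs for this section are in Appendices~\ref{app:lp},~\ref{app:disclose}, and~\ref{app:lower}.

\section{Conclusion}

We determined the step complexity of training with one partition gradient per worker and step, against $s$ Byzantine workers that change in every step. The computational overhead of gradient coding can be reduced to a constant for polynomially many faults, and the threshold depends on convexity and on randomization. Our results concern exact partition gradients. The corresponding bounds for mini-batch gradients, and the practical size of the constants, are not addressed here.

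\appendices

\section{Proof of Lemma~\ref{lem:ops}}
\label{app:ops}

The holders of $D_i$ are $W_{i-c+1},\dots,W_i$. Two nonadjacent arcs are separated on both sides by at least $c$ partitions, so partitions in such arcs have disjoint sets of holders. Color the cycle of arcs properly with three colors, and serve one color per step. At most $s$ of the $c$ simultaneous copies of a gradient are spoiled, so the kept value is correct. Fewer than $2c$ votes cover all partitions.

For $\Diff$, let $d_i=\nabla f_i(x)-\nabla f_i(y)$. Both $d_i$ and $h_i$ have norm at most $L\|x-y\|$, and they are equal unless one of the two evaluations of $W_i$ is spoiled. Hence
\begin{equation}
|\{i:h_i\ne d_i\}|\le2s,\qquad\|d_i-h_i\|\le2L\|x-y\|.
\label{eq:sparse}
\end{equation}
Averaging over $i$ gives the bound. \done

\section{Proof of Lemma~\ref{lem:prox}}
\label{app:prox}

We first record the standard potential argument for acceleration, in a form that serves both loops.

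\begin{lemma}
\label{lem:acc}
Let $\Phi$ have a minimizer $x^\circ$. Let $H>0$, $x_0=z_0$, and $A_0=0$. For $t\ge1$, let $a_t>0$ satisfy $Ha_t^2=A_{t-1}+a_t=:A_t$, and put
\[
y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad z_t=z_{t-1}-a_tg_t.
\]
Suppose that $x_t,g_t,\xi_t$ satisfy, for all $v$,
\begin{equation}
\Phi(x_t)\le\Phi(v)+\ip{g_t}{y_t-v}-\frac{\|g_t\|^2}{2H}-\ip{\xi_t}{x_t-v},
\label{eq:model}
\end{equation}
and that either $\xi_t=0$ or $x_t=y_t-g_t/H$. Then $t^2/(4H)\le A_t\le t^2/H$, and
\[
E_t=A_t(\Phi(x_t)-\Phi(x^\circ))+\tfrac12\|z_t-x^\circ\|^2
\]
satisfies $E_t\le E_{t-1}+a_t\|\xi_t\|\,\|z_t-x^\circ\|$.
\end{lemma}

\emph{Proof.} Since $Ha_t=\sqrt{HA_t}$, each increment of $\sqrt{HA_t}$ lies in $[1/2,1]$. This gives the bounds on $A_t$. Add~\eqref{eq:model} at $v=x_{t-1}$ with weight $A_{t-1}$ to~\eqref{eq:model} at $v=x^\circ$ with weight $a_t$. The terms with $g_t$ sum to
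\begin{align*}
&a_t\ip{g_t}{z_{t-1}-x^\circ}-\tfrac12a_t^2\|g_t\|^2\\
&\qquad=\tfrac12\|z_{t-1}-x^\circ\|^2-\tfrac12\|z_t-x^\circ\|^2.
\end{align*}
If $x_t=y_t-g_t/H$, then
\begin{equation}
A_tx_t=A_{t-1}x_{t-1}+a_tz_t,
\label{eq:hull}
\end{equation}
so the terms with $\xi_t$ sum to $-a_t\ip{\xi_t}{z_t-x^\circ}$. \done

\emph{The procedure.} Let $\sigma_k=2^k\Lambda$, and let $K\ge1$ be the least positive integer with $\sigma_K\ge L$. Start with $w_0=y$ and $b_0=\Full(y)$. Given $w_k$ and $b_k$, define
\[
\Phi_k(x)=F(x)+\ip{b_k-\nabla F(w_k)}{x}+\tfrac{\sigma_k}2\|x-w_k\|^2.
\]
This function is $\sigma_k$-strongly convex and $H$-smooth for $H=L+\sigma_k$. Let $u_k$ be its minimizer and $R_k=\|w_k-u_k\|$. By Lemma~\ref{lem:ops}, the estimate
\[
G_k(x)=b_k+\Diff(x,w_k)+\sigma_k(x-w_k)
\]
is within $\delta\|x-w_k\|$ of $\nabla\Phi_k(x)$. In stage $k=0,\dots,K-1$, we run $J=\lceil60\sqrt{H/\sigma_k}\rceil$ iterations of Lemma~\ref{lem:acc} from $w_k$, with $g_t=G_k(y_t)$ and $x_t=y_t-g_t/H$. We then set $w_{k+1}=x_J$ and $b_{k+1}=G_k(w_{k+1})$. The output is $w_K$ together with $\Full(w_K)$.

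The schedule is preset. The stages take $O(1+\sqrt{L/\Lambda})$ steps in total, by a geometric sum, and the two calls to $\Full$ take $O(s)$.

\emph{One stage.} Smoothness and convexity give
\[
\Phi_k(x_t)\le\Phi_k(v)+\ip{\nabla\Phi_k(y_t)}{x_t-v}+\|g_t\|^2/(2H),
\]
which is~\eqref{eq:model} with $\xi_t=g_t-\nabla\Phi_k(y_t)$. Also $900/\sigma_k\le A_J\le61^2/\sigma_k$, so $\delta A_J\le1/8$.

Let $Z=\max_{0\le t\le J}\|z_t-u_k\|\ge R_k$. By~\eqref{eq:hull}, each $y_t$ is a convex combination of $z_0,\dots,z_{t-1}$. Hence $\|\xi_t\|\le\delta(Z+R_k)\le2\delta Z$, and
\[
E_t\le R_k^2/2+2\delta A_JZ^2\le R_k^2/2+Z^2/4
\]
for all $t\le J$. Taking the $t$ that attains $Z$ gives $Z^2\le2R_k^2$, and so $E_J\le R_k^2$. By strong convexity,
\begin{equation}
\|w_{k+1}-u_k\|\le R_k\sqrt{2/(\sigma_kA_J)}\le R_k/20.
\label{eq:stage}
\end{equation}

\emph{All stages.} Put $r_k=b_{k+1}-\nabla\Phi_k(w_{k+1})$. Then $\|r_k\|\le2\delta R_k$, and the definitions give
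\begin{equation}
\nabla\Phi_{k+1}(x)=\nabla\Phi_k(x)+\sigma_k(x-w_{k+1})+r_k.
\label{eq:shift}
\end{equation}
The minimizer of $\Phi_k+\frac{\sigma_k}2\|\cdot-w_{k+1}\|^2$ is at least as close to $w_{k+1}$ as $u_k$ is. Adding the linear term $\ip{r_k}{\cdot}$ moves it by at most $\|r_k\|/\sigma_{k+1}\le\delta R_k/\Lambda$. With~\eqref{eq:stage}, this gives $R_{k+1}\le R_k/16$.

Since $\|w_{k+1}-w_k\|\le\frac{21}{20}R_k$, we also have $\|w_K-w_{k+1}\|\le2R_{k+1}$. The function $\Phi_K$ is $2\sigma_K$-smooth. Summing~\eqref{eq:shift} at $w_K$ therefore yields
\begin{align*}
\|\nabla\Phi_0(w_K)\|&\le2\sigma_KR_K+\sum_{k<K}(2\sigma_kR_{k+1}+2\delta R_k)\\
&\le\Lambda R_0\left(\tfrac14+\tfrac17+\tfrac{3\delta}{\Lambda}\right)\le\tfrac12\Lambda R_0.
\end{align*}
Strong convexity now gives $\|w_K-u_0\|\le R_0/2$, so $\|w_K-y\|\ge R_0/2$. As $\nabla\Phi_0(x)=\nabla F(x)+\Lambda(x-y)$, this proves~\eqref{eq:prox}. \done

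\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

\emph{Nonconvex losses.} Put $\Gamma=c\delta$ and $\eta=1/(2(L+\Gamma))$. Run~\eqref{eq:rec} for $T$ iterations, where $T$ is the least multiple of $c$ with $T\ge18\Delta/(\eta\epsilon^2)$. Call the $c$ iterations that begin with a call to $\Full$ an \emph{epoch}. An epoch takes $O(c)$ steps, so the total is $O(s+(1+\Gamma/L)N)$, as claimed.

Let $\xi_t=g_t-\nabla F(x_t)$, and let $S$ be the sum of $\|g_k\|^2$ over the epoch that contains $t$. By Lemma~\ref{lem:ops} and the Cauchy--Schwarz inequality,
\begin{equation}
\|\xi_t\|^2\le\Gamma^2\eta^2S/c\le S/(4c).
\label{eq:err}
\end{equation}
Smoothness and $L\eta\le1/2$ give
\[
F(x_{t+1})\le F(x_t)-\tfrac\eta2\left(\|\nabla F(x_t)\|^2+\tfrac12\|g_t\|^2-\|\xi_t\|^2\right).
\]
Summing and using~\eqref{eq:err}, we obtain
\begin{equation}
\sum_{t<T}\left(\|\nabla F(x_t)\|^2+\tfrac14\|g_t\|^2\right)\le\frac{2\Delta}\eta\le\frac{T\epsilon^2}9.
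\label{eq:sum}
\end{equation}
The master selects the epoch with the least $S$, for which $S/c\le4\epsilon^2/9$. Within it, the master outputs the $x_t$ with the least $\|g_t\|$. Then $\|g_t\|\le2\epsilon/3$ and $\|\xi_t\|\le\epsilon/3$, so $\|\nabla F(x_t)\|\le\epsilon$.

\emph{Strongly convex losses.} Apply Lemma~\ref{lem:acc} with $\Phi=F$ and $H=\Lambda$. Obtain $x_t$ and $g_t=\nabla F(x_t)$ from Lemma~\ref{lem:prox} at $y_t$. Squaring~\eqref{eq:prox} gives $\ip{g_t}{x_t-y_t}\le-\|g_t\|^2/(2\Lambda)$. By convexity,~\eqref{eq:model} then holds with $\xi_t=0$. Thus $E_t\le E_0$, and
\[
\|x_t-x^*\|^2\le\frac{4\Lambda}{\lambda t^2}\|x_0-x^*\|^2.
\]
So $\lceil4\sqrt{\Lambda/\lambda}\rceil=O(\sqrt{s\kappa/n})$ iterations halve the distance to $x^*$. We start at $0$ and do this $\lceil\log_2(1/\epsilon)\rceil$ times. The number of steps is of order
\[
\sqrt{s\kappa/n}\,\bigl(s+\sqrt{n/s}\bigr)\ln(1/\epsilon)=(1+s^{3/2}/\sqrt n)N,
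\]
as claimed. \done

\section{Proof of Lemma~\ref{lem:audit}}
\label{app:audit}

Let $e_0,\dots,e_{n-1}$ be any vectors fixed before the indices are drawn. The sum $\sum_k\frac{|B_k|}ne_{i_k}$ has mean $\frac1n\sum_ie_i$. By independence, its variance is at most
\[
\sum_k\frac{|B_k|}{n^2}\sum_{i\in B_k}\|e_i\|^2\le\frac{2c}{n^2}\sum_i\|e_i\|^2.
\]
The votes are exact whatever the adversary does. For $\Audit$, condition on the replies to $\Diff$, take $e_i=d_i-h_i$, and use~\eqref{eq:sparse}. For $\Samp$, take $e_i=\nabla f_i(y)-\nabla f_i(w)$. Smoothness and convexity give $\|e_i\|^2\le2L(f_i(w)-f_i(y)-\ip{\nabla f_i(y)}{w-y})$, and these bounds sum to $2Ln\,\mathcal B(w,y)$. \done

\section{Proof of Theorem~\ref{thm:rand}}
\label{app:rand}

\emph{Nonconvex losses.} Use the parameters of Appendix~\ref{app:det}, now with $\Gamma=4c\sqrt s\,L/n$. By Lemma~\ref{lem:audit}, $\xi_t$ is a sum of martingale differences, and
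\[
\E\|\xi_t\|^2\le\frac{16csL^2}{n^2}\,\eta^2\,\E S=\frac{\Gamma^2\eta^2}{c}\,\E S.
\]
So~\eqref{eq:err} and~\eqref{eq:sum} hold in expectation. By Markov's inequality, a uniformly random iterate has $\|\nabla F(x_t)\|\le\epsilon$ with probability at least $8/9$. The number of steps is $O(s+(1+\Gamma/L)N)$.

\emph{Strongly convex losses.} Consider one iteration of~\eqref{eq:kat}, conditioned on the past. Write $\bar F=F-F(x^*)$, $\ell(v)=\bar F(y)+\ip{\nabla F(y)}{v-y}$, and $\xi=g-\nabla F(y)$. Since $x^+=\alpha z^++\frac1{2c}w+(1-\alpha-\frac1{2c})x$, smoothness and convexity give
\begin{align*}
\bar F(x^+)&\le\alpha\ell(z^+)+\tfrac1{2c}\bigl(\bar F(w)-\mathcal B(w,y)\bigr)\\
&\quad+(1-\alpha-\tfrac1{2c})\bar F(x)+\tfrac{L\alpha^2}2\|z^+-z\|^2.
\end{align*}
Compare the strongly convex objective that defines $z^+$ at $z^+$ and at $x^*$, and use $\ell(x^*)+\frac\lambda2\|x^*-y\|^2\le0$. This gives
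\begin{align*}
\alpha\ell(z^+)&\le\tfrac\lambda2\|z-x^*\|^2-\tfrac\lambda2(1+\alpha)\|z^+-x^*\|^2\\
&\quad-\tfrac\lambda2\|z^+-z\|^2-\alpha\ip\xi{z^+-x^*}.
\end{align*}
As $\E\xi=0$, the last term has expectation
\[
-\alpha\,\E\ip\xi{z^+-z}\le\tfrac{\alpha^2}\lambda\E\|\xi\|^2+\tfrac\lambda4\E\|z^+-z\|^2.
\]
Our choice of $\alpha$ ensures $L\alpha^2/2\le\lambda/4$ and $4c\kappa\alpha^2/n\le1/(2c)$. With Lemma~\ref{lem:audit}, we conclude that
\begin{align*}
&\E\bigl[\bar F(x^+)+\tfrac\lambda2(1+\alpha)\|z^+-x^*\|^2\bigr]\\
&\quad\le(1-\alpha-\tfrac1{2c})\bar F(x)+\tfrac1{2c}\bar F(w)+\tfrac\lambda2\|z-x^*\|^2.
\end{align*}
Define $\Psi=\bar F(x)+\frac\lambda2(1+\alpha)\|z-x^*\|^2+\frac{1+c\alpha}2\bar F(w)$. Since $\E\bar F(w^+)=\frac1c\bar F(x)+(1-\frac1c)\bar F(w)$,
\[
\E\Psi^+\le\Psi-\tfrac\alpha2\bigl(\bar F(x)+\lambda\|z-x^*\|^2+\bar F(w)\bigr).
\]
From $\kappa\ge n$ we get $c\alpha\le1$. Hence $\E\Psi^+\le(1-\alpha/2)\Psi$, and initially $\Psi\le2L\|x^*\|^2$.

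After $T=\lceil\frac2\alpha\ln(24\kappa/\epsilon^2)\rceil$ iterations, $\E\|z-x^*\|^2\le\epsilon^2\|x^*\|^2/6$. So the output $z$ fails with probability at most $1/6$. The expected number of steps is at most $6c+12T$. Stopping at six times this number adds at most $1/6$ to the failure probability. Finally, $c\le1/\alpha$ and $\epsilon\le1/\kappa$, so the number of steps is $O((1+s/\sqrt n)N)$. \done

\section{Proof of Lemma~\ref{lem:lp}}
\label{app:lp}

We round a vertex of a linear program, as is common in discrepancy theory~\cite{beck}. Maximize $\sum_{i\in P}z_i$ over $z\in[0,1]^P$, subject to $\sum_{i\in P}w_t(i)z_i\le s$ for each of the $\tau$ steps. The point $z_i=s/n$ is feasible, so the optimum is at least $s/3$. At an optimal vertex, at least $|P|-\tau$ of the box constraints are tight. Hence at most $\tau$ coordinates are fractional, and $U=\{i:z_i=1\}$ has the required properties. \done

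\section{Proof of Lemma~\ref{lem:disclose}}
\label{app:disclose}

Fix steps $1\le t_1\le\dots\le t_m\le\tau$ and distinct partitions $i_1,\dots,i_m$. Consider the event that these are the times and identities of the first $m$ disclosures. It requires $\{i_1,\dots,i_m\}\subseteq U$, which has probability at most $(u/|P|)^m\le(3u/n)^m$.

Given $U$ and the first $k-1$ disclosures, the $k$-th disclosure is $(t_k,i_k)$ with probability at most $w_{t_k}(i_k)/s$, because it picks among more than $s$ workers. On this event, the function $w_{t_k}$ is determined by the fixed times and by $i_1,\dots,i_{k-1}$, and does not otherwise depend on $U$. So the event has probability at most
\[
\left(\frac{3u}n\right)^m\prod_{k=1}^m\frac{w_{t_k}(i_k)}s.
\]
Sum over $i_m$, then over $i_{m-1}$, and so on. Each sum contributes at most $n/s$. There are $\binom{\tau+m-1}m$ choices of the times. \done

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:fr}}
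\label{app:lower}

\subsection{Links}

Let $P_0$ and $P_1$ be the sets of even and odd partitions. Each has at least $\lfloor n/2\rfloor\ge n/3$ members. An instance has $M$ \emph{links}, and link $j$ has its own block $x_j\in\R^q$ of the parameter vector. We choose $q$ last.

Link $j$ has a set $U_j\subseteq P_{j\bmod2}$ of $u$ \emph{owners}. Each owner $i$ has a \emph{share} $v_{j,i}\in\R^q$, and $v_{j,i}=0$ for $i\notin U_j$. The shares sum to a unit vector $\theta_j$. We use one of two kinds of shares, drawn independently for different links.
\begin{itemize}
\item \emph{Equal shares.} The vector $\theta_j$ is uniform on the sphere, and $v_{j,i}=\theta_j/u$ for each owner. Put $\omega=u/n$.
\item \emph{Orthogonal shares.} Draw a uniformly random orthonormal system $o_{j,0},\dots,o_{j,n-1}$, and let $v_{j,i}=o_{j,i}/\sqrt u$ for each owner. Put $\omega=\sqrt u/n$.
\end{itemize}
In both cases $1/n\le\omega\le1$ and $n\|v_{j,i}\|\le1/\omega$.

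\subsection{Nonconvex Losses}

Let $\phi(y)=y/\sqrt{1+\|y\|^2}$. Fix a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $C_0=1+2\max\psi'\ge9$ and $\gamma=1/(1+C_0)$. With $a_0=1$ and $a_j=\ip{\theta_j}{\phi(x_j)}$, define
\begin{equation}
f_i(x)=\frac\gamma2\|x\|^2-\sum_{j=1}^M\psi(a_{j-1})\bigl(1+n\ip{v_{j,i}}{\phi(x_j)}\bigr).
\label{eq:nc}
\end{equation}
Then $F=\frac\gamma2\|x\|^2-\sum_j\psi(a_{j-1})(1+a_j)$, so $F(0)-\inf F\le2M$.

The value, gradient, and Hessian of $y\mapsto\ip v{\phi(y)}$ have norm $O(\|v\|)$, uniformly in $q$. Terms of~\eqref{eq:nc} with the same parity of $j$ involve disjoint blocks. Hence each $f_i$ is $L_0$-smooth, with $L_0=C_1/\omega$ for a universal constant $C_1$.

We claim that
\begin{equation}
a_M<1/2\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\gamma/2.
\label{eq:nchard}
\end{equation}
Take the first $j$ with $a_j<1/2$, and write $a=a_j$, $y=x_j$, and $r=\sqrt{1+\|y\|^2}$. Block $j$ of $\nabla F$ is
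\[
G=\gamma y-C\left(\theta_j/r-ay/r^2\right),
\]
where $C=1+\psi'(a)(1+a_{j+1})\in[1,C_0]$ if $j<M$, and $C=1$ if $j=M$.

Suppose that $\gamma r^2\le1$. We have $\ip{\theta_j}G=\gamma ar-C(1-a^2)/r$. This is at most $-1/(4r)\le-\sqrt\gamma/4\le-\gamma/2$ if $|a|\le1/2$, and at most $-\gamma/2$ if $a<-1/2$. Suppose instead that $\gamma r^2>1$. Then $\|y\|^2>C_0$, and
\[
\ip yG=\gamma\|y\|^2-Ca/r^2\ge\gamma\|y\|^2-\gamma C_0/2\ge\gamma\|y\|^2/2.
\]
In both cases $\|G\|\ge\gamma/2$, which proves~\eqref{eq:nchard}.

Now rescale each loss to $(Lh^2/L_0)f_i(x/h)$, with $h=4\epsilon L_0/(\gamma L)$. The losses become $L$-smooth, the bound in~\eqref{eq:nchard} becomes $2\epsilon$, and the initial gap is at most $32ML_0\epsilon^2/(\gamma^2L)$. We may therefore take
\begin{equation}
M=\lfloor c_0\,\omega N\rfloor
\label{eq:Mnc}
\end{equation}
for a universal $c_0>0$. Below we use the unscaled coordinates, and we set the tolerance $\zeta=1/8$ for this family.

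\subsection{Strongly Convex Losses}

For this family we use equal shares or $u=1$, so $\omega=u/n$. Regard each $\theta_j$ as a vector of the whole space, and add a block containing a fixed unit vector $\theta_0$. Put $a_j(x)=\ip{\theta_j}x$. For a tolerance $\zeta>0$, define
\begin{align*}
Q_i&=\{x:a_{j-1}(x)-a_j(x)\le\zeta\text{ whenever }i\in U_j\},\\
K_i&=Q_i\cap\{x:\|x\|\le2\},\\
f_i(x)&=\tfrac\lambda2\|x-\theta_0\|^2+\tfrac L4\dist(x,K_i)^2.
\end{align*}
Each $f_i$ is $\lambda$-strongly convex and $L$-smooth, since $\lambda\le L/2$. Its value and gradient at $x$ are determined by $x$ and the projection of $x$ onto $K_i$.

The links owned by one partition have the same parity, so the constraints of $Q_i$ have orthogonal normals. Since $0\in Q_i$, projection onto $Q_i$ does not increase the norm. Hence $F$ is at least
\[
F_\zeta(x)=\frac\lambda2\|x-\theta_0\|^2+\frac{\omega L}8\sum_{j=1}^M(a_{j-1}-a_j-\zeta)_+^2,
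\]
with equality when $\|x\|\le2$. As $F_\zeta(0)=\lambda/2$, the minimizer of $F_\zeta$ has norm at most $2$. It is therefore the minimizer $x^*$ of $F$.

First let $\zeta=0$. Define $\nu>0$ by $2(\cosh\nu-1)=4/(\omega\kappa)$, so that $\nu\le2/\sqrt{\omega\kappa}$. The decreasing sequence $a_j=A\cosh((M+\frac12-j)\nu)$ satisfies the stationarity equations of $F_0$ for $j=1,\dots,M$. The equation for $j=0$ determines $A>0$. Thus the minimizer $x^*=\sum_ja_j\theta_j$ of $F_0$ has $a_M\ge e^{-M\nu}a_0$ and $\|x^*\|\le a_0\sqrt{M+1}$. Take
\begin{equation}
M=\lfloor\sqrt\omega\,N/8\rfloor\ge2.
\label{eq:Msc}
\end{equation}
Then $e^{-M\nu}\ge\epsilon^{1/4}$. Also $M+1\le1/\epsilon$, because $\sqrt\kappa$ and $\ln(1/\epsilon)$ are both at most $\epsilon^{-1/2}$. So $a_M(x^*)\ge\epsilon^{3/4}\|x^*\|>\epsilon\|x^*\|$.

The coordinates $a_j(x^*)$ are continuous in $\zeta$, and they do not depend on $q$, the directions, or the owners. Fix $\zeta>0$ so small that $a_M(x^*)-\zeta/2>\epsilon\|x^*\|$. Then an output $x$ fails whenever
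\begin{equation}
\|x\|>4\quad\text{or}\quad|a_M(x)|\le\zeta/2.
\label{eq:schard}
\end{equation}

\subsection{The Ideal Run}

Suppose that link $j$ is the current link and that some of its owners have been disclosed. The \emph{truncated} loss of partition $i$ is defined as follows. In~\eqref{eq:nc}, we keep only the first $j$ terms of the sum, and we replace $v_{j,i}$ by $0$ unless $i$ is disclosed. In the strongly convex family, we drop from $K_i$ the constraints of all links after $j$, and also that of link $j$ unless $i$ is disclosed.

Let $M\ge2$. The \emph{ideal run} consists of phases $j=1,\dots,M-1$. Phase $j$ has up to $\tau$ \emph{hiding} steps, followed by one \emph{open} step. In the open step, all owners of link $j$ are disclosed after the requests have been made. Every request is answered from the truncated losses, except that requests to undisclosed owners of the current link are lost in Model S. If the scheme stops early, we record its output and continue with empty steps.

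We use the following settings. In (b)--(d) we assume $s\ge10^4$ and put $\tau=\lfloor s/10^4\rfloor$. For smaller $s$ we have $\rho=O(1)$, and (a) suffices.
\begin{itemize}
\item[(a)] \emph{Any scheme.} Use equal shares, fixed owner sets of size $u=\lfloor n/2\rfloor$, and $\tau=0$.
\item[(b)] \emph{Deterministic schemes.} Use equal shares and $u=\lfloor s/4\rfloor$. Nothing is disclosed in the hiding steps, and $U_j$ is a subset of the set that Lemma~\ref{lem:lp} gives for them. This is well defined. In Model S the assignments are known beforehand. In Model B the replies in the hiding steps do not depend on $U_j$, so $U_j$ can be chosen afterwards.
\item[(c)] \emph{Randomized schemes, strongly convex.} Use orthogonal shares and $u=m=1$.
\item[(d)] \emph{Randomized schemes, nonconvex.} Use orthogonal shares, $m=\tau$, and $u=64m$.
\item[(e)] \emph{The FR schedule.} Use equal shares, $\tau=\lfloor c/4\rfloor$, and $u=\lceil n/12\rceil$. The hiding steps of a phase touch at most $n/4$ partitions, and $U_j$ is chosen among the others.
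\end{itemize}
In (c) and (d), the sets $U_j$ are independent and uniform, and the hiding steps follow the disclosure rule. If an $m$-th disclosure occurs, that step becomes the open step, and we call the phase \emph{short}. In all five settings, at most $s$ requests per step go to undisclosed owners of the current link.

In (c) and (d), condition on the random choices of the scheme, all orthonormal systems, and the earlier phases. The assignments are then fixed in Model S. In Model B they depend only on earlier disclosures, since an undisclosed owner replies exactly as a non-owner would. So Lemma~\ref{lem:disclose} applies. A phase is short with probability at most $3\tau/s\le1/8$ in (c), and at most $(12u/s)^m\le1/8$ in (d).

By Markov's inequality, more than half of the phases are short with probability at most $1/4$. Hence, in every setting, with probability at least $3/4$ the ideal run lasts at least
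\[
T_0=(M-1)(\tau+1)/2
\]
steps.

\subsection{Realizing the Ideal Run}

We now show that the ideal replies are true, apart from those about undisclosed owners. A \emph{test} is a pair $(k,y)$. It \emph{passes} if $|\ip{\theta_k-\theta_k'}y|\le\zeta/2$, where $\theta_k'$ is the sum of the shares of link $k$ disclosed before the current step. Each request $(i,x)$ in phase $j$ creates the following tests.
\begin{itemize}
\item In the nonconvex family, it creates $(k,\phi(x_k))$ for all $k\ge j$.
\item In the strongly convex family, let $\Pi$ be the projection of $x$ onto the truncated $K_i$. The request creates $(k,\Pi)$ for all $k>j$, and also $(j,\Pi)$ if $i\notin P_{j\bmod2}$.
\end{itemize}
An output $x$ produced during the ideal run creates the test $(M,\phi(x_M))$ in the nonconvex family. In the strongly convex family it creates $(M,x)$, provided that $\|x\|\le4$.

In every test, $\|y\|\le4$, and $y$ has been computed without using the undisclosed shares of link $k$. Which share is disclosed next never depends on the values of the undisclosed shares. By rotation invariance, given $y$ and the disclosed shares, $\theta_k-\theta_k'$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $q-n$. By Chebyshev's inequality, a test fails with probability at most $64/((q-n)\zeta^2)$. There are at most $nM^2(\tau+1)+1$ tests. So for large $q$, all tests pass with probability at least $3/4$.

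Suppose that all tests pass. Consider a request $(i,x)$ in phase $j$, where $i$ is not an undisclosed owner of link $j$.

In the nonconvex family, $\|\theta_k'\|\le\sqrt{(m-1)/u}\le1/8$ in setting (d), and $\theta_k'=0$ otherwise. So $a_k<1/4$ for all $k\ge j$. All terms of~\eqref{eq:nc} after the $j$-th vanish near $x$, and the truncated reply is the true one.

In the strongly convex family, $\theta_k'=0$ in every test. Suppose that $i$ owns a link $k>j$. Then both $(k-1,\Pi)$ and $(k,\Pi)$ are tests; for $k=j+1$ this holds because $i\notin P_{j\bmod2}$. So $\Pi$ satisfies every dropped constraint. It is therefore also the projection onto the true $K_i$, and again the reply is true.

The real adversary knows the instance and keeps track of phases and disclosures in the same way. It spoils only the requests to undisclosed owners of the current link, by substituting the truncated reply or by dropping them. This is at most $s$ evaluations per step, and none in (a) and (e). By induction on the steps, the real and ideal runs coincide whenever all tests pass.

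Now take a scheme with at most $T_0$ steps. With probability at least $1/2$, all tests pass and the output is produced during the ideal run. The output then fails, by~\eqref{eq:nchard} or~\eqref{eq:schard}. In setting (b), fix one such outcome. It specifies an instance and a sequence of faults on which the deterministic scheme fails. In the other settings, the instance and the random choices of the adversary are independent of those of the scheme. By averaging, the scheme fails with probability at least $1/2$ on some fixed instance and adversary. Thus every correct scheme needs $T>T_0$ steps.

\subsection{Completing the Proof}

For strongly convex losses,~\eqref{eq:Msc} gives $T=\Omega((\tau+1)\sqrt\omega\,N)$. Settings (a), (b), and (c) give the factors $1$, $s^{3/2}/\sqrt n$, and $s/\sqrt n$.

For nonconvex losses, we first show that $T>s/24$. In dimension one, give every partition the loss $\frac L2x^2$. Add $\pm2n\epsilon x$, with a uniform sign, to one uniformly random partition in $P_0$. The initial gap is $2\epsilon^2/L\le\Delta$, and no output is correct for both signs. The adversary conceals the linear term under the disclosure rule. By Lemma~\ref{lem:disclose} with $u=m=1$, the partition stays undisclosed for $\lfloor s/24\rfloor$ steps with probability at least $7/8$. The output is then independent of the sign. A scheme with that many steps therefore fails with probability at least $7/16>1/3$.

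By~\eqref{eq:Mnc},
\[
c_0(\tau+1)\omega N\le(M-1)(\tau+1)+2(\tau+1)\le2T+4s,
\]
which also holds when $M\le1$. Together with $T>s/24$, this gives $T=\Omega(s+(\tau+1)\omega N)$. Settings (a), (b), and (d) give the factors $1$, $s^2/n$, and $s^{3/2}/n$. This proves Theorem~\ref{thm:lower}.

Finally, setting (e) has $\omega\ge1/12$ and $\tau+1\ge c/4$, and it spoils nothing. So $T_0=\Omega(cN)$ for both problems once $N$ is large, which proves Corollary~\ref{cor:fr}. \done

\end{document}
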